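# Searching for the M Best Solutions in Square-Root Time and Space

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies best-first search for the $m$ best solutions in an implicit graph. Flerova, Marinescu and Dechter proved that their algorithm m-A\* is sound, complete and optimally efficient, and that under a consistent heuristic it expands a node at most $m$ times. The fastest general algorithms, Eppstein's algorithm and K\*, need time and space linear in $m$. We present m-RA\*, which keeps the guarantees of m-A\* under a consistent heuristic, expands each node at most once, and runs in time and space $\tilde O(E+\sqrt{Em})$, where $E$ is the number of arcs it generates. It returns the $m$-th best solution and an index from which all $m$ solutions can be listed in order, at logarithmic cost each.

We prove that the size of this index is worst-case optimal, up to logarithmic factors, among all representations built from unions and concatenations. For graphical models with $n$ variables, bounded domains and bounded induced width, we obtain time $(n+\sqrt{nm})^{1+o(1)}$.

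## 1. Introduction

Many applications of optimization need a large pool of good solutions. One may scan the pool for a solution that meets an unmodeled constraint, sample from it, or add up its probability mass to bound a partition function. None of these uses requires a separate record for each solution. Existing general algorithms nevertheless build one, so their time and memory grow at least linearly with the pool size $m$.

Two earlier results set the standard for our work.

- Flerova, Marinescu and Dechter (2016, Theorem 4) showed that m-A\* is sound and complete and benefits from stronger heuristics. With a consistent heuristic it is optimally efficient in the set of nodes it expands, although it may expand each of them $m$ times.
- Eppstein (1998) computes an implicit representation of the $m$ shortest paths of a graph with $V$ nodes and $E$ arcs in time $O(E+V\log V+m)$. Aljazzar and Leue (2011) give the same bound for K\*, which generates the graph during heuristic search.

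Our contribution is to replace the term $m$ by $\sqrt{Em}$, up to logarithmic factors, with no loss of optimal efficiency. This is a polynomial improvement whenever $m\ge E^{1+\varepsilon}$. Listing the solutions must still take $m$ steps, but it now needs only $\tilde O(E+\sqrt{Em})$ memory.

The starting idea is to meet in the middle (Horowitz & Sahni, 1974), and there are two obstacles. First, keeping $\sqrt m$ prefixes and suffixes at every node costs $E\sqrt m$, which is worse than Eppstein's bound unless $m>E^2$. We keep lists of only about $\sqrt{m/E}$ prefixes and compensate with shortcuts learned during search. Second, an optimally efficient algorithm must notice at once when the explored graph holds $m$ sufficiently cheap solutions. We detect this moment exactly, while counting solutions only in blocks.

Section 2 gives background. Section 3 defines m-RA\* and proves its properties. Section 4 proves the lower bound, and Section 5 treats graphical models. Section 6 discusses related work and the origin of our techniques, and Section 7 concludes.

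## 2. Background

### 2.1 Graphical Models

A min-sum graphical model has $n$ variables, with domains of size at most $k\ge2$, and non-negative local cost functions with distinct scopes. A solution is a full assignment, and its cost is the sum of the functions. A variable ordering of induced width $w^*$ gives a tree decomposition with $O(n)$ bags of at most $w^*+1$ variables each.

### 2.2 Heuristic Search

Let $G$ be a finite directed graph with non-negative arc costs $c$, possibly with cycles and parallel arcs. It has a start node $s$ with no entering arcs and a goal $t\neq s$ with no leaving arcs. The general case reduces to this one by adding zero-cost arcs. As for m-A\* and K\*, paths may repeat nodes. A *solution* is a path from $s$ to $t$. We assume that there are at least $m$ solutions and write $C_m^*$ for the $m$-th smallest solution cost.

The heuristic $h$ is *consistent*: $h(t)=0$, and $h(u)\le c(e)+h(v)$ for every arc $e=(u,v)$. Let $f^*(v)$ be $h(v)$ plus the distance from $s$ to $v$. Expanding a node *generates* its outgoing arcs, and a path is *explored* if all its arcs have been generated. The goal is never put on OPEN.

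We use two standard facts about A\* with a consistent heuristic (see Dechter & Pearl, 1985). It expands each node $v$ at most once, and does so with $f(v)=f^*(v)$. Moreover:

**(A)** If a path $p$ from $s$ to $v$ is unexplored, some node on OPEN has $f\le c(p)+h(v)$.

The tail of the first ungenerated arc of $p$ is such a node.

The non-goal nodes with $f^*(v)<C_m^*$ are *surely expanded* by m-A\*. Every exact search algorithm with the same heuristic information must expand them (Flerova et al., 2016, Theorem 8).

We charge unit time for generating an arc, evaluating $h$, adding or comparing costs, and arithmetic on counters. A path is stored with its cost, either as one arc or as a pair of pointers to two non-empty paths. Concatenation then takes constant time, and a path can be written out in time linear in its length. The empty path is denoted $\epsilon$.

## 3. Best-First Search for an Index of the *M* Best Solutions

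The algorithm runs A\* and stores a few cheapest members of certain sets of prefixes, called bundles. It also partitions the solutions into rows, each consisting of a bundle followed by one fixed suffix. A row is split when it has used up the stored prefixes of its bundle.

### 3.1 m-RA\*: Definition

The run is divided into *epochs*. In each epoch a power of two $\hat E$ bounds the number of generated arcs, and we set
$$\theta=1+\Big\lceil\sqrt{m/\hat E}\,\Big\rceil,\qquad J=\lceil\log_2(8\theta\hat E)\rceil .$$

**Bundles.** A *bundle* $X$ is a set of paths of $G$, explored or not, from $s$ to a common node. The heuristic value of that node is written $h(X)$. For a path $a$ starting there, let $Xa=\{pa:p\in X\}$. Bundles are represented by equations expressing them as disjoint unions. Each term $Ya$ in the equation of $X$ is a *link* $(Y,a)$ into $X$.

For $v\ne s$, let $e_1,e_2,\dots$ be the arcs into $v$ in order of generation. The *basic* bundle $B(v,i)$ consists of the paths from $s$ to $v$ whose last arc is not among $e_1,\dots,e_{i-1}$. When $e_i=(u,v)$ is generated, we create $B(v,i+1)$, and $B(v,1)$ if it is absent, and record
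$$B(v,i)=B(u,1)\,e_i\ \sqcup\ B(v,i+1).\tag{1}$$
The basic bundles $B(s,1)=\{\epsilon\}$ and $B(t,1)$ exist from the outset. There are at most $4\hat E$ basic bundles. Apart from $B(s,1)$, a basic bundle without links contains no explored path.

**Caches.** Each bundle $X$ has a *cache* $X[1],X[2],\dots$ of at most $2\theta$ paths. For each link $(Y,a)$ into $X$ and each path $p$ cached in $Y$, one *insertion event* is created as soon as both exist. Its key is $c(pa)+h(X)$. Processing it appends $pa$ to the cache of $X$, unless that cache is full.

**Shortcuts.** A basic bundle becomes *marked* when its cache reaches $\theta$ entries. One of its two links supplied at least half of these entries. We fix such a link as *major* and call the other *minor*. Since $\theta\ge2$, the bundle $B(s,1)$ is never marked.

The *major walk* $X=X_0,X_1,\dots$ from a basic bundle $X$ moves from each marked bundle to the source of its major link. It stops at an unmarked bundle or continues forever. Let $a(X,\lambda)$ be the path formed by its first $\lambda$ links, so that $X_\lambda\,a(X,\lambda)\subseteq X$.

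For $0\le j\le J$, once the walk has $2^j$ steps we create the *shortcut* bundle
$$S(X,j)=X\setminus X_{2^j}\,a(X,2^j).$$
If $(Y,a)$ is the minor link of $X$, the links of the shortcuts are given by
$$S(X,0)=Ya,\qquad S(X,j+1)=S(X,j)\ \sqcup\ S(X_{2^j},j)\,a(X,2^j).\tag{2}$$

**Rows.** A *row* $(X,q,z)$ consists of a bundle $X$, an explored path $q$ from the end node of $X$ to $t$, and a counter $z$ no larger than the cache length. The row *contains* the solutions $Xq$, of which $X[1]q,\dots,X[z]q$ are *counted*. The current rows always partition the set of all solutions.

Let $r$ be the number of current rows and $K$ the sum of their counters. While $K<m$, the *stride* $b\ge1$ is the largest power of two satisfying
$$K+r(b-1)<m.\tag{3}$$
The *target* of a row is $i=\min(z+b,2\theta)$. If $X[i]$ exists, the row has an event with key $c(X[i]q)$. This event is an *advance* if $z<2\theta$ and a *split* if $z=2\theta$. An advance sets $z\leftarrow i$.

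**Splits.** A split with key $x$ replaces $(X,q,2\theta)$ by child rows that partition $Xq$.

- If $X$ is a shortcut, each link $(Y,a)$ gives a child with bundle $Y$ and suffix $aq$.
- If $X$ is basic, let $\lambda\ge1$ be the smaller of $2^J$ and the current length of its major walk. Cut the first $\lambda$ steps into pieces whose lengths are distinct powers of two. A piece of length $2^j$ starting at $X_\mu$ gives a child with bundle $S(X_\mu,j)$ and suffix $a(X,\mu)q$. There is also a *residual* child, with bundle $X_\lambda$ and suffix $a(X,\lambda)q$.

For each child, let $z^-$ and $z^+$ be the numbers of its cache entries that give solutions of cost $<x$ and $\le x$, respectively. Choose the children's counters in their ranges $[z^-,z^+]$ so that they sum to $2\theta$. Proposition 3 shows that this is possible.

---

**Algorithm 1: m-RA\* (row-based A\*)**

**Input:** an implicit graph $G$, a consistent heuristic $h$, an integer $m$.
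**Output:** an index of the $m$ best solutions.

1. Put $s$ on OPEN, create $B(s,1)$ and $B(t,1)$, and set $\hat E\leftarrow1$.
2. *Start an epoch.* Keep OPEN, CLOSED, and the basic bundles with their links. Erase all caches, marks, shortcuts and rows, together with their events. Cache $\epsilon$ in $B(s,1)$ and create the row $(B(t,1),\epsilon,0)$.
3. While $K<m$:
   - Take an event of least key. Each node $v$ on OPEN is an *expansion event* with key $f(v)$. Break ties in the order **insertion, advance, split, expansion**, and otherwise by any rule.
   - Process the event. An expansion performs one A\* step and records (1) for each generated arc.
   - If more than $\hat E$ arcs have been generated, double $\hat E$ until this is no longer so, and go to step 2.
   - Create any marks and shortcuts now due. If $K<m$, update the stride and the row events.
4. Return the rows and caches.

---

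### 3.2 Properties of m-RA\*

**THEOREM 1.** *Let $h$ be consistent, let $E$ be the number of arcs generated by m-RA\*, and let $L=1+\log_2(Em)$. The algorithm has the following properties.*

1. *Soundness and completeness: it terminates, and its counted solutions are $m$ best solutions. The index yields an $m$-th best solution, and lists all $m$ in order of cost in time $O(L)$ each.*
2. *Optimal efficiency: it expands every surely expanded node and no node with $f^*(v)>C_m^*$. It makes no expansion once $m$ explored solutions have cost at most the least $f$-value on OPEN.*
3. *Node expansions: it expands each node at most once.*
4. *Dominance: if $h_1,h_2$ are consistent and $h_1<h_2$ at all non-goal nodes, every node expanded with $h_2$ is expanded with $h_1$.*
5. *Complexity: it takes time $O(EL^2+\sqrt{Em}\,L^3)$ and space $O((E+\sqrt{Em})L)$. The same space suffices for listing the solutions.*

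Solutions are listed in the pointer form of Section 2.2. Part 3 is inherited from A\*, since OPEN and CLOSED survive a change of epoch. The other parts are proved in Sections 3.2.1–3.2.4.

#### 3.2.1 Soundness and Completeness

We first show that the caches are correct with respect to the whole graph, including its unexplored part.

**PROPOSITION 1.** *Between events, the following hold for every bundle $X$.*

1. *Its cache lists distinct explored paths of $X$ in non-decreasing order of cost. No uncached path of $X$ is cheaper than a cached one.*
2. *If the cache is not full and $p\in X$ is explored but uncached, some pending insertion has key at most $c(p)+h(X)$.*

*Proof.* We first derive part 2 from part 1. Since $X\neq B(s,1)$ contains an explored path, it has links. Thus $p=p'a$ for a link $(Y,a)$ and an explored $p'\in Y$.

The passage from $(X,p)$ to $(Y,p')$ is well founded. From a shortcut it leads to a lower level $j$ or to a basic bundle. From a basic bundle it leads to a basic bundle, and either shortens the path or increases the index $i$ in (1). We use induction along this passage.

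- If $p'$ is cached in $Y$, its insertion into $X$ is still pending, with key $c(p)+h(X)$.
- If $p'$ is uncached and the cache of $Y$ is not full, induction gives a pending insertion with key at most $c(p')+h(Y)$. By consistency this is at most $c(p)+h(X)$.
- If $p'$ is uncached and the cache of $Y$ is full, one of the $2\theta$ insertions along the link is pending, since the cache of $X$ is not full. By part 1 its key is at most $c(p)+h(X)$.

Part 1 holds at the start of an epoch and for newly created bundles. Suppose that it holds just before a path is appended to the cache of $X$. That insertion has the least key of all events. By part 2 and (A), no uncached path of $X$ is cheaper than the new entry. The entry is not a duplicate, because the unions (1) and (2) are disjoint. So part 1 is preserved. □

Suppose that the next event has key $x$ and is not an insertion. Call a solution *visible* if it is explored and costs at most $x$. By (A), every solution cheaper than $x$ is visible. All pending insertions have keys greater than $x$, and $h(X)\le c(q)$ for any path $q$ from the end node of $X$ to $t$. Proposition 1 therefore gives:

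**(B)** If the cache of $X$ is not full, it holds every $p\in X$ for which $pq$ is visible.

**PROPOSITION 2.** *Suppose that the next event has key $x$ and is not an insertion. Let $(X,q,z)$ be a row with target $i$.*

1. *The row contains fewer than $i$ solutions cheaper than $x$.*
2. *If the event is an expansion, or if it is a split and $z<2\theta$, the row contains fewer than $i$ visible solutions.*

*Proof.* If $X[i]$ does not exist, both claims follow from (B). Otherwise the row has an event, so $c(X[i]q)\ge x$. Under the hypothesis of part 2, the tie-breaking order makes this inequality strict. Now apply Proposition 1(1). □

**PROPOSITION 3.** *The counters required by a split exist, and a split preserves the multiset of costs of the counted solutions.*

*Proof.* Let the split have key $x$. The parent contains some number $y<2\theta$ of solutions cheaper than $x$. All of them are counted, and its other $2\theta-y$ counted solutions cost exactly $x$.

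The cache of each child accounts for all its solutions cheaper than $x$. This follows from (B) if the cache is not full, and from Proposition 1(1) and $y<2\theta$ if it is. Hence $\sum z^-=y$.

By the same two facts, a child either has $z^+=2\theta$ or its cache accounts for all its visible solutions. The parent has at least $2\theta$ visible solutions, so $\sum z^+\ge2\theta$. Suitable counters therefore exist. Any such choice counts the same $y$ cheap solutions and $2\theta-y$ solutions of cost $x$. □

**PROPOSITION 4.** *If m-RA\* terminates, the counted solutions are $m$ best solutions.*

*Proof.* Let $M$ be the largest cost of a counted solution, or $-\infty$ if there is none. Let $U$ be the number of uncounted solutions cheaper than $M$. We claim that $K+U\le m$ throughout. This holds at the start of an epoch, and by Proposition 3 only an advance can change $K+U$.

Consider an advance with key $x$. If $x<M$, then $K$ grows by exactly as much as $U$ falls. If $x\ge M$, the new maximum is $x$. The advancing row is left with no uncounted solution cheaper than $x$. Every other row has at most $b-1$, by Proposition 2(1) and because its counted solutions are its cheapest. In terms of the old values, the new $K+U$ is at most
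$$K+b+(r-1)(b-1)=K+r(b-1)+1\le m,$$
using (3). At termination $K\ge m$, so $K=m$ and $U=0$. □

A counted solution of largest cost is an $m$-th best solution. Each row is sorted, so merging the rows with a heap lists the solutions in order. Termination and the bound $\log r=O(L)$ are proved in Sections 3.2.3–3.2.4.

#### 3.2.2 Optimal Efficiency and the Strength of the Heuristic

Consider an expansion with key $x$. By Proposition 2(2) and (3), there are at most $K+r(b-1)<m$ visible solutions. This proves the last claim of Theorem 1(2). All solutions cheaper than $x$ are visible, so it also gives $x\le C_m^*$.

Conversely, the final value $M=C_m^*$ was the key of some advance. At that moment every node on OPEN had $f\ge C_m^*$. If $v\neq t$ and $f^*(v)<C_m^*$, then by (A) a shortest path to $v$ was already explored. Had $v$ been on OPEN, its value would have been $f^*(v)$. So $v$ had been expanded, which completes part 2.

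For part 4, a node expanded with $h_2$ satisfies $f_1^*(v)<f_2^*(v)\le C_m^*$. It is therefore expanded with $h_1$.

#### 3.2.3 The Number of Rows

The next proposition is the heart of the complexity bound. Without shortcuts, a row could be split many times in succession while shedding only one solution each time.

**PROPOSITION 5.** *An epoch creates $O(J(1+m/\theta))$ rows.*

*Proof.* Consider the moment just before any split, and let $x$ be its key. Visibility will refer to this moment. It suffices to bound the number of rows created so far, since one split adds at most $J+2$.

Every earlier split in the epoch had a key $x'\le x$. Indeed, by Proposition 2(1), each row at that time contained fewer than $2\theta$ solutions cheaper than $x'$. The row now being split is a subset of one of those rows, and it contains $2\theta$ solutions of cost at most $x$. Consequently, every previously split row contains at least $2\theta$ visible solutions.

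Give each current row a *weight*, equal to the smaller of $2\theta$ and its number of visible solutions. This weight is at most $z+b-1$, by Proposition 2(2) if $z<2\theta$ and trivially otherwise. By (3), the total weight is less than $m$. Also, current rows that together contain at least $y\le2\theta$ visible solutions have total weight at least $y$.

The rows created in the epoch form a tree whose leaves are the current rows. By the preceding paragraphs, any antichain of split rows in this tree has fewer than $m/(2\theta)$ members.

Let $\mathcal T$ be the tree of split rows whose bundles are basic, each attached to its nearest ancestor of the same kind. It has fewer than $m/(2\theta)$ leaves, and hence fewer than $m/(2\theta)$ nodes with two or more children. To bound its remaining nodes we prove the following.

*Claim. If $\rho'$ is a child of $\rho$ in $\mathcal T$, at least $\theta/2$ visible solutions lie in $\rho$ but not in $\rho'$.*

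Let $\rho$ have bundle $X$ and suffix $q$. There are two cases.

*Case 1: $\rho'$ is the residual child of $\rho$.* Consider the time when $\rho$ was split. Suppose that a cached path of $X$ lay in $X_\lambda\,a(X,\lambda)$. Since the unions (1) are disjoint, that path was produced along major links from cache entries of $X_\lambda,\dots,X_1$. Including the path itself, these are $\lambda+1$ distinct entries, because they were created one after another.

The basic caches hold at most $8\theta\hat E\le2^J$ entries in total, so no such path exists if $\lambda=2^J$. If $\lambda<2^J$, then $X_\lambda$ was unmarked and had fewer than $\theta$ entries, so there were fewer than $\theta$ such paths. Either way, more than $\theta$ of the $2\theta$ counted solutions of $\rho$ lay outside $\rho'$. These solutions are visible.

*Case 2: $\rho'$ arises from a shortcut child of $\rho$.* By (2), there are a marked bundle $W=X_\mu$ with minor link $(Y,a)$ and a suffix $q'=a(X,\mu)q$ such that the solutions of $\rho'$ are
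$$Yaq'\subseteq Wq'\subseteq Xq.$$
Since $\rho'$ has been split, $Wq'$ contains at least $2\theta$ visible solutions. By Proposition 1(1), the solutions $W[1]q',\dots,W[\theta]q'$ are visible. At least $\theta/2$ of them use the major link of $W$ and so lie outside $\rho'$. This proves the claim.

If $\rho'$ is the only child of $\rho$ in $\mathcal T$, assign to $\rho$ the current rows that descend from $\rho$ but not from $\rho'$. By the claim, their total weight is at least $\theta/2$. Different such nodes receive disjoint sets of rows, because every node of $\mathcal T$ below $\rho$ equals or descends from $\rho'$. Thus fewer than $2m/\theta$ nodes have one child, and $|\mathcal T|<3m/\theta$.

Finally, start from a split row whose bundle is a shortcut. Descend through split rows until reaching either a member of $\mathcal T$ or a split row with no split child. There are fewer than $4m/\theta$ possible endpoints. Each is reached from at most $J+1$ starting rows, because shortcut levels strictly decrease on the way. So fewer than $4(J+1)m/\theta$ shortcut rows have been split. Each has at most two children, and each member of $\mathcal T$ has at most $J+2$. The bound follows. □

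#### 3.2.4 Termination and Complexity

Fix an epoch. We have $\hat E\le2E$ and $J=O(L)$. By Proposition 5, the epoch creates $R=O(L\sqrt{\hat Em})$ rows.

*Bundles and caches.* There are $O(\hat EJ)$ bundles, each with at most two links. Shortcuts are built from (2) in constant time each: when $S(X,j)$ appears, it waits, if necessary, on a list for $S(X_{2^j},j)$. The numbers of cache positions and of insertions are
$$O(\hat EJ\theta)=O\big((\hat E+\sqrt{\hat Em})L\big).$$

*Rows.* A row whose target entry does not yet exist waits on a list attached to that cache position. Since $K$ and $r$ never decrease, the stride never increases, and it takes at most $1+\log_2m$ values. Each change of stride requires $O(R)$ event updates.

When the stride becomes $b$, its maximality gives $m-K\le r(2b-1)<2Rb$. Hence fewer than $2R$ advances of full length $b$ occur at this stride. Any shorter advance brings a counter to $2\theta$, which happens at most once per row. A split needs two binary searches and $O(1)$ concatenations per child. Rows therefore account for $O(RL)$ operations.

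Each operation, including the priority queue and dictionary operations of A\*, takes time $O(L)$. The epoch takes time $O(\hat EL^2+\sqrt{\hat Em}\,L^3)$ and space $O((\hat E+\sqrt{\hat Em})L)$. Summing over the powers of two $\hat E\le2E$ gives Theorem 1(5). The heap used for listing has at most $R$ items.

Since $G$ is finite, there are finitely many epochs and hence finitely many events. It remains to show that the events cannot run out while $K<m$. If they did, all paths from $s$ would be explored by (A), and no row would have its target entry cached. By Proposition 1(2), each row would then contain at most $z+b-1$ solutions. By (3), there would be fewer than $m$ solutions, contrary to assumption. This completes the proof of Theorem 1. □

The index also supports the other uses named in the introduction. Prefix sums of the counters give a uniform sample from the $m$ solutions by one binary search. Prefix sums of $e^{-c(p)}$ along the caches give the total mass of the $m$ solutions with one multiplication per row.

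## 4. A Lower Bound on the Size of the Index

A *path circuit* is an acyclic circuit whose inputs are single arcs. Each gate forms the union or the concatenation of two sets of arc sequences, and unions need not be disjoint. This is an AND/OR graph with ordered AND nodes.

The output of m-RA\* gives a path circuit of size $O((E+\sqrt{Em})L)$ that computes exactly the $m$ best solutions. Stored paths are concatenations, initial segments of caches are chains of unions, and each row adds at most two gates. This size is worst-case optimal within a factor $O(L^{3/2})$.

**THEOREM 2.** *Let $m\ge16$ and $\log_2m\le E\le m$. There is an acyclic graph with $O(E)$ arcs whose set of $m$ best solutions is unique, and for which every path circuit computing that set has $\Omega(\sqrt{Em/\log m})$ gates.*

*Proof.* Put $P=\lfloor E/\log_2m\rfloor$, $\ell=\lfloor\log_4(m/P)\rfloor\ge1$ and $T=2^\ell-1$. Join $s$ to $t$ by $P$ internally disjoint chains of $2\ell$ stages. Stage $i$, for $0\le i<2\ell$, has two parallel arcs, of costs $0$ and $2^{i\bmod\ell}$.

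Let $m'\le P4^\ell\le m$ be the number of these solutions of cost at most $T$. Add a separate zero-cost subgraph with exactly $m-m'$ solutions. A chain of doubled arcs, with exits given by the binary expansion of $m-m'$, does this with $O(\log m)$ arcs. The graph now has $O(E)$ arcs, and its $m$ best solutions are exactly those of cost at most $T$.

Call a solution *tight* if it costs $T$. Each first half of one of the $P$ chains has exactly one tight completion. There are thus $P2^\ell\ge\sqrt{Pm}/2$ tight solutions. We assign distinct gates to them.

Fix a derivation of a tight solution in the circuit. Descend in it to a concatenation gate whose word has more than $\ell$ arcs while each of its two factors has at most $\ell$. Assign this gate to the solution. The solution has the form $\alpha\beta_1\beta_2\omega$, where $\beta_1,\beta_2$ are the non-empty factors and $|\alpha|+|\omega|<\ell$. Its three *parts* are $\beta_1$, $\beta_2$ and the pair $(\alpha,\omega)$.

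Suppose that two tight solutions receive the same gate. The circuit then also derives every word obtained by choosing each part from either solution. All these words are solutions, so corresponding parts occupy the same stages of the same chain.

Choosing the costlier version of every part gives a solution of cost at most $T$. Both original solutions cost $T$, so corresponding parts have equal costs. Each part occupies at most $\ell$ cyclically consecutive stages, whose non-zero costs are distinct powers of two. Its cost therefore determines its arcs, and the two solutions coincide. □

## 5. Adapting m-RA\* for Graphical Models

Solutions in an AND/OR search space are trees. We turn them into paths by storing unfinished subproblems on a stack. For the $m$ best solutions a very short stack suffices. At bounded width and domain size this keeps the graph almost linear in $n$, so Theorem 1 applies with little loss.

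**THEOREM 3.** *Given a graphical model with at least $m\ge4$ assignments and an ordering of induced width $w^*$, an index of the $m$ best assignments can be computed in time and space*
$$(n+\sqrt{nm})\cdot\big(k^{w^*+1}\log(nm)\big)^{O(\log\log m)}.$$
*For bounded $k$ and $w^*$ this is $(n+\sqrt{nm})^{1+o(1)}$.*

*Proof.* A tree decomposition with $O(n)$ bags can be converted, in $O(n)$ operations on bags, into a binary one with $O(n)$ bags and depth $H=O(\log n)$, each new bag being a union of at most three old ones (Bodlaender & Hagerup, 1998). Add empty bags so that all leaves are empty and every other bag has two children. Assign each function to one bag containing its scope. A bag has at most $D=k^{3(w^*+1)}$ assignments.

A *subproblem* is a bag together with an assignment to the variables it shares with its parent. At a leaf it has one solution, the empty one. Elsewhere, a *choice* $a$ extends the assignment to the whole bag, pays for the functions assigned there, and determines two child subproblems $u_1,u_2$. A solution is a triple $(a,y_1,y_2)$, where $y_i$ solves $u_i$. Solutions at the root correspond bijectively to full assignments, with equal costs.

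Dynamic programming fixes an optimal *default* solution for each subproblem, composed of default solutions of its children. Let $\varphi(i,j)=\max(i,j)$ for $i\ne j$, and let $\varphi(i,i)=i+1$. Define the *dimension* of a solution to be $0$ if it is a default, and $\varphi(\dim y_1,\dim y_2)$ otherwise.

Put $d=\lfloor\log_2\log_2m\rfloor+1$. Order the root solutions by cost, breaking ties in favor of fewer non-default subsolutions. We show that the first $m$ have dimension at most $d$.

By induction, a solution of dimension $\delta\ge1$ has $2^{\delta-1}$ non-default subsolutions in disjoint subtrees. Replacing any non-empty subset of them by defaults does not increase the cost. It also lowers the number of non-default subsolutions, because their ancestors were already non-default. If $\delta>d$, this produces at least $2^{2^d}-1\ge m$ distinct earlier solutions, as required.

Now form a graph whose nodes are stacks of *tasks* $(u,\delta)$, each asking for a solution of $u$ of dimension exactly $\delta$. The start node has a zero-cost arc to each one-task stack $(\text{root},\delta)$ with $0\le\delta\le d$. The empty stack is the goal. The other arcs act on the top task.

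- A task $(u,0)$ is removed, at the cost of the default solution of $u$.
- For a task $(u,\delta)$ with $\delta\ge1$, take any choice $a$ and any pair with $\varphi(\delta_1,\delta_2)=\delta$, except the default choice with the pair $(0,0)$. An arc with the cost of $a$ replaces the task by $(u_1,\delta_1)$ and $(u_2,\delta_2)$. The task of smaller dimension goes on top, with the left child on top in a tie.

Paths from start to goal correspond bijectively to root solutions of dimension at most $d$, with equal costs.

In a replacement, the lower new task has dimension at most $\delta$ and the upper one at most $\delta-1$. The task at height $j$ of a reachable stack thus has dimension at most $d+1-j$, and there are at most $d+1$ tasks. The traversal is depth-first, so each task below the top belongs to a sibling of a bag on the path from the root to the top task's bag. The number of reachable stacks is therefore
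$$O\big(nD(d+1)\,(1+HD(d+1))^d\big).$$
Each has at most $D(d+1)^2$ outgoing arcs. Hence $E\le n\,(k^{w^*+1}\log(nm))^{O(d)}$. Apply Theorem 1 with $h=0$. The dynamic program and the handling of stacks fit within the stated bound. □

## 6. Related Work

**Algorithms for the $m$ best paths.** The general scheme of Lawler (1972) solves new optimization problems for every solution it reports. Eppstein (1998) reduced the cost to a constant per path, which is optimal if every path needs its own record. K\* (Aljazzar & Leue, 2011) and its refinement by Lee, Katz and Sohrabi (2023) alternate Eppstein's method with A\*. Linares López and Herman (2024) extend A\* directly and produce explicit paths in time $O(E+V\log V+mV)$. The ranked enumeration algorithms of Tziavelis, Gatterbauer and Riedewald (2022) also have memory bounds that grow linearly with $m$.

K\* already avoids repeated expansions, so part 3 of Theorem 1 is not new in isolation. The advance is part 5, obtained together with exact optimal efficiency. Our time bound is asymptotically smaller than Eppstein's when $m=\omega(EL^6)$, and is at most a polylogarithmic factor larger otherwise. Unlike m-A\*, our algorithm lists its solutions after the search ends, and it needs consistency for soundness as well as for efficiency.

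**Graphical models.** Flerova et al. (2016, Theorem 15) give the bound $O(nk^{w^*+1}+nm)$ for bucket elimination followed by m-A\*. At bounded width, Eppstein and Kurz (2017) obtain $O(n+m\log n)$ with implicit output. For bounded width and domain size, Theorem 3 improves on both polynomially when $m\ge n^{1+\varepsilon}$. Its dependence on the width is worse than that of bucket elimination.

**Sources of the techniques.** Our caches follow the bounded-copy rule of m-A\*. Representing many sums by two short lists is due to Horowitz and Sahni (1974), and Schroeppel and Shamir (1981) list such sums with a heap. Selection from sorted rows in time sublinear in the rank goes back to Frederickson and Johnson (1982); see also Kaplan, Kozma, Zamir and Zwick (2019). Our stride rule adapts the sharing of slack in distributed threshold counting (see Cormode, Muthukrishnan, & Yi, 2011).

Major links are a variant of heavy paths (Sleator & Tarjan, 1983), which Bille et al. (2015) applied to acyclic grammars. Here heaviness is decided online from the $\theta$ cheapest paths only, and Proposition 5 shows that this suffices.

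Theorem 2 uses the exchange argument familiar from grammar lower bounds (Filmus, 2011). Related bounds for decision diagrams of threshold functions appear in Hosaka, Takenaga, Kaneda and Yajima (1997). The dimension in Section 5 is a Strahler number, whose connection with stack height is classical (see Esparza, Luttenberger, & Schlund, 2014).

## 7. Conclusion

Optimally efficient search for the $m$ best solutions is possible in time and space $\tilde O(E+\sqrt{Em})$. No algorithm that returns a path circuit can improve this worst-case bound by more than logarithmic factors. Our results are theoretical, and we have not evaluated an implementation.

Theorem 2 concerns the representation of the solution set. It does not exclude a faster way to compute the single number $C_m^*$, a question made more interesting by the recent algorithms for 3SUM (Alman & Vassilevska Williams, 2026) and Subset Sum (Li & Ye, 2026). It also remains open whether Theorem 1 extends to inconsistent heuristics, and whether the width dependence in Theorem 3 can be reduced to that of bucket elimination.

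## References

Aljazzar, H., & Leue, S. (2011). K\*: A heuristic search algorithm for finding the k shortest paths. *Artificial Intelligence, 175*(18).

Alman, J., & Vassilevska Williams, V. (2026). Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

Bille, P., Landau, G. M., Raman, R., Sadakane, K., Satti, S. R., & Weimann, O. (2015). Random access to grammar-compressed strings and trees. *SIAM Journal on Computing, 44*(3).

Bodlaender, H. L., & Hagerup, T. (1998). Parallel algorithms with optimal speedup for bounded treewidth. *SIAM Journal on Computing, 27*(6).

Cormode, G., Muthukrishnan, S., & Yi, K. (2011). Algorithms for distributed functional monitoring. *ACM Transactions on Algorithms, 7*(2).

Dechter, R., & Pearl, J. (1985). Generalized best-first search strategies and the optimality of A\*. *Journal of the ACM, 32*(3).

Eppstein, D. (1998). Finding the k shortest paths. *SIAM Journal on Computing, 28*(2).

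Eppstein, D., & Kurz, D. (2017). K-best solutions of MSO problems on tree-decomposable graphs. arXiv:1703.02784.

Esparza, J., Luttenberger, M., & Schlund, M. (2014). A brief history of Strahler numbers. In *LATA*.

Filmus, Y. (2011). Lower bounds for context-free grammars. *Information Processing Letters, 111*(18).

Flerova, N., Marinescu, R., & Dechter, R. (2016). Searching for the M best solutions in graphical models. *Journal of Artificial Intelligence Research, 55*, 889–952.

Frederickson, G. N., & Johnson, D. B. (1982). The complexity of selection and ranking in X+Y and matrices with sorted columns. *Journal of Computer and System Sciences, 24*(2).

Horowitz, E., & Sahni, S. (1974). Computing partitions with applications to the knapsack problem. *Journal of the ACM, 21*(2).

Hosaka, K., Takenaga, Y., Kaneda, T., & Yajima, S. (1997). Size of ordered binary decision diagrams representing threshold functions. *Theoretical Computer Science, 180*.

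Kaplan, H., Kozma, L., Zamir, O., & Zwick, U. (2019). Selection from heaps, row-sorted matrices and X+Y using soft heaps. In *SOSA*.

Lawler, E. (1972). A procedure for computing the k best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science, 18*(7).

Lee, J., Katz, M., & Sohrabi, S. (2023). On K\* search for top-k planning. In *SoCS*.

Li, B., & Ye, L. (2026). Subset Sum via partial match. arXiv:2610.10446.

Linares López, C., & Herman, I. (2024). Evolving A\* to efficiently solve the κ shortest-path problem (extended version). Preprint.

Schroeppel, R., & Shamir, A. (1981). A $T=O(2^{n/2})$, $S=O(2^{n/4})$ algorithm for certain NP-complete problems. *SIAM Journal on Computing, 10*(3).

Sleator, D. D., & Tarjan, R. E. (1983). A data structure for dynamic trees. *Journal of Computer and System Sciences, 26*(3).

Tziavelis, N., Gatterbauer, W., & Riedewald, M. (2022). Any-k algorithms for enumerating ranked answers to conjunctive queries. arXiv:2205.05649.
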